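\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\ve}{\varepsilon}
\newcommand{\veg}{\varepsilon_g}
\newcommand{\veh}{\varepsilon_h}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
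\DeclareMathOperator{\KL}{KL}

\title{On the optimal complexity of second-order stationarity on the exact support in $\ell_1$-regularized optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many gradients and Hessian-vector products are needed to find approximate second-order stationary points of a nonconvex $\ell_1$-regularized problem. We require a residual of norm at most $\ve$ on the support and at most $\ve^{\nu}$ off the support, and an unscaled Hessian on the support with no eigenvalue below $-\ve^{1/2}$. For every $\nu\in[3/4,1]$ the complexity is $\widetilde\Theta(\ve^{-2\nu-1/4})$, and it is attained by a method with $\cO(\ve^{-3/2})$ iterations. The case $\nu=3/4$ strengthens a theorem of Zhu, which reaches only a weak (thresholded and scaled) stationary point with $\tO(\ve^{-7/4})$ operations. No larger $\nu$ is possible at that cost. In particular, strong $(\ve,\ve^{1/2})$-approximate second-order stationary points require $\Omega(\ve^{-9/4})$ operations, polynomially more than first-order points. The lower bound holds for all randomized algorithms, in polynomial dimension, for every regularization parameter, and even when queries are made in parallel.
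\end{abstract}

\section{Introduction}\label{sec:intro}

We consider the problem
\begin{equation}\label{eq:P}
\min_{x\in\R^n}\ \varphi(x):=f(x)+\lambda\|x\|_1,
\end{equation}
where $\lambda>0$ and $f$ is a possibly nonconvex function with Lipschitz gradient and Hessian.

The case without the $\ell_1$ term is well understood. The Newton-CG method of Royer, O'Neill and Wright~\cite{ROW} finds an $(\ve,\ve^{1/2})$-approximate second-order stationary point in $\cO(\ve^{-3/2})$ iterations and $\tO(\ve^{-7/4})$ operations;\footnote{An operation is a gradient evaluation or a Hessian-vector product. A tilde hides powers of logarithms of the dimension, the tolerances, the problem constants and the failure probability.} see also~\cite{CDHS18}. For gradient methods the exponent $7/4$ is optimal already for first-order points~\cite{Zhou,Zhang}. The curvature condition therefore costs only logarithmic factors.

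With an $\ell_1$ term or bound constraints, a small nonzero coordinate can block a step along negative curvature. The methods of~\cite{OW,XW} avoid this by scaling down the rows and columns of the Hessian that belong to small coordinates. Methods that work on the exact face have bounds proportional to the dimension~\cite{SNAP,BGM}. Other saddle-avoidance results assume a small $\lambda$~\cite{HB} or an active manifold~\cite{DD}. For first-order points of general composite problems, Hamaguchi, Marumo and Takeda~\cite{HMT} proved that deterministic gradient methods need $\Omega(\ve^{-2})$ queries, which matches the proximal gradient method.

Our starting point is the work of Zhu~\cite{Zhu}, who defines \emph{strong}, \emph{strong*} and \emph{weak} approximate second-order stationary points of~\eqref{eq:P}. The main result there~\cite[Theorem~4.2 and Corollary~4.1]{Zhu} is that a weak $(\ve,\ve^{1/2})$ point can be found in $\cO(\ve^{-3/2})$ iterations and $\tO(\ve^{-7/4})$ operations. The weak notion relaxes stationarity in three ways. Coordinates below $\ve^{1/2}$ are treated as zeros, the Hessian is scaled on them, and each of them may violate the first-order condition by $\ve^{3/4}$. No bound is given in~\cite{Zhu} for strong points, which have none of these relaxations.

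\textit{The aim of this paper is to decide which of the three relaxations are necessary, and what it costs to remove them.} We keep the exact support and the unscaled Hessian, and allow a tolerance $\ve^\nu$, in the Euclidean norm, on the coordinates that are exactly zero.
\begin{itemize}
\item[(i)] The first two relaxations are unnecessary. For $\nu\in[3/4,1]$, a face-reduction proximal Newton method (FRPNM) finds such a point in $\cO(\ve^{-3/2})$ iterations and $\tO(\ve^{-2\nu-1/4})$ operations (Theorem~\ref{th:iter} and Corollary~\ref{cor:ops}). For $\nu=3/4$ this is the complexity of~\cite{Zhu} with a strictly stronger conclusion.
\item[(ii)] The third is necessary. Every randomized algorithm needs $\Omega(\ve^{-2\nu-1/4})$ operations (Theorem~\ref{th:lower}). Hence $3/4$ is the exact threshold for the rate $\ve^{-7/4}$, and strong points need $\Omega(\ve^{-9/4})$ operations.
\end{itemize}
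The bound in (ii) exceeds the $\cO(\ve^{-2})$ cost of first-order stationarity. In contrast with the smooth case, the curvature condition changes the exponent.

\smallskip
\noindent\textbf{Assumption and notation.}
Let $\B(x,r)$ be the closed Euclidean ball, let $\mathcal L=\{x\mid\varphi(x)\le\varphi(x^0)\}$, and let $\varphi_{\rm low}=\inf\varphi$.

\begin{assumption}\label{ass}
There are positive constants $\Delta,U_g,L_g,L_H,\rho$ such that
\begin{itemize}
\item[(i)] $\varphi(x^0)-\varphi_{\rm low}\le\Delta$, and $\|\nabla f\|\le U_g$ on $\mathcal L$;
\item[(ii)] on each ball $\B(x,\rho)$ with $x\in\mathcal L$, the Hessian $\nabla^2f$ exists, has norm at most $L_g$, and is $L_H$-Lipschitz.
\end{itemize}
\end{assumption}
By compactness, this follows from~\cite[Assumption~1.1]{Zhu}. We write $\|\cdot\|$ for the Euclidean and spectral norms, $x_S$ and $A_S$ for subvectors and principal submatrices, $P_V$ for the orthogonal projector onto a subspace $V$, and $\one$ for the vector of ones. We put $t_\pm=\max\{\pm t,0\}$, componentwise for vectors. Conditions on an empty submatrix hold vacuously.

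\smallskip
\noindent\textbf{Organization.}
Section~\ref{sec:pre} compares the notions of stationarity and lists the tools we use. Section~\ref{sec:upper} presents FRPNM and its complexity. Section~\ref{sec:lower} proves the lower bound, with one lemma deferred to Appendix~\ref{app}. Section~\ref{sec:con} concludes.

\section{Approximate second-order stationary points and related work}\label{sec:pre}

\subsection{Approximate second-order stationary points}

Let $g(x)$ be the element of least norm in $\partial\varphi(x)=\nabla f(x)+\lambda\partial\|x\|_1$. Thus
\[
g_i(x)=\begin{cases}\nabla_if(x)+\lambda\,{\rm sgn}(x_i),&x_i\ne0,\\
{\rm sgn}(\nabla_if(x))\,(|\nabla_if(x)|-\lambda)_+,&x_i=0.\end{cases}
\]
The gradient mapping $\cG_t(x)=t\big(x-{\rm prox}_{(\lambda/t)\|\cdot\|_1}(x-\nabla f(x)/t)\big)$ satisfies $\|\cG_t(x)\|\le\|g(x)\|$ for all $t>0$~\cite[Lemma~2.2]{Zhu}.

\begin{definition}[Zhu~\cite{Zhu}]\label{def:zhu}
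Let $S=\supp(x)$, and call $i$ \emph{small} if $|x_i|\le\veg^{1/2}$. Let $\Sigma$ be diagonal, with $\Sigma_{ii}=x_i$ for small $i$ and $\Sigma_{ii}=1$ otherwise. Let $g^\ve_i=(|\nabla_if(x)|-\lambda-\veg^{3/4})_+$ for small $i$ and $g_i^\ve=g_i(x)$ otherwise. Then $x$ is
\begin{itemize}
\item a \textbf{strong $(\veg,\veh)$-2o point}, with parameter $t$, if $\|\cG_t(x)\|\le\veg$ and $(\nabla^2f(x))_S\succeq-\veh I$;
\item a \textbf{strong* $(\veg,\veh)$-2o point} if $\|\cG_t(x)\|\le\veg$ and $\Sigma\nabla^2f(x)\Sigma\succeq-\veh I$;
\item a \textbf{weak $(\veg,\veh)$-2o point} if $\|g^\ve\|\le\veg$ and $\Sigma\nabla^2f(x)\Sigma\succeq-\veh I$.
\end{itemize}
\end{definition}

\begin{definition}\label{def:exact}
Let $0<\veg\le\ve_0$ and $\veh>0$. A point $x$ with support $S$ is an \textbf{exact-support $(\veg,\ve_0,\veh)$-2o point} if
\[
\|g(x)_S\|\le\veg,\qquad\|g(x)_{S^c}\|\le\ve_0,\qquad(\nabla^2f(x))_S\succeq-\veh I.
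\]
\end{definition}

\begin{lemma}\label{lem:compare}
Let $x$ be an exact-support $(\veg,\ve_0,\veh)$-2o point.
\begin{itemize}
\item[(a)] It is a strong $(\sqrt2\,\ve_0,\veh)$-2o point for every $t>0$.
\item[(b)] If $\veg\le1$ and $\ve_0\le\veg^{3/4}$, it is a weak $(\veg,\veh)$-2o point.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) follows from $\|\cG_t(x)\|\le\|g(x)\|$. In (b), every $i$ has $|\nabla_if(x)|\le\lambda+\ve_0$. So $g^\ve_i=0$ for small $i$, and $\|g^\ve\|\le\|g(x)_S\|$. Also $\Sigma$ vanishes off $S$ and $\Sigma^2\preceq I$, so $\Sigma\nabla^2f(x)\Sigma\succeq-\veh\Sigma^2\succeq-\veh I$.
\end{proof}

The converse of (b) fails. Let $\ve^{1/2}\le\min\{1,\lambda/2\}$, and let $f=-\frac12\|\cdot\|^2$ near $x=\ve^{1/2}\one$. Then $x$ is a weak $(\ve,\ve^{1/2})$-2o point, although $\|g(x)\|\ge\lambda\sqrt n/2$ and the Hessian on its support is $-I$. Table~\ref{tab} compares the complexity results.

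\begin{table}[ht]
\centering
\caption{Complexity for $\veg=\ve$ and $\veh=\ve^{1/2}$.}\label{tab}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c|l}\hline
Point&Iterations&Operations&Reference\\\hline
weak&$\cO(\ve^{-3/2})$&$\tO(\ve^{-7/4})$&\cite{Zhu}\\
strong*&$\cO(\ve^{-2})$&$\tO(\ve^{-2})$&\cite{Zhu}; see Remark~\ref{rem:sep}\\
exact-support, $\ve_0=\ve^\nu$, $\frac34\le\nu\le1$&$\cO(\ve^{-3/2})$&$\widetilde\Theta(\ve^{-2\nu-1/4})$&Corollary~\ref{cor:tight}\\
strong&$\cO(\ve^{-3/2})$&$\widetilde\Theta(\ve^{-9/4})$&Corollary~\ref{cor:tight}\\\hline
\end{tabular}
\end{table}

\subsection{Tools and related techniques}

We use four standard facts.
\begin{itemize}
\item[(F1)] For a $\mu$-strongly convex, $L$-smooth function on a closed convex set, $j$ steps of the accelerated projected gradient method from a feasible point reduce the optimality gap by a factor $2(1-\sqrt{\mu/L})^j$~\cite[Theorem~10.42]{Beck}.
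\item[(F2)] If $\zeta\sim N(0,I)$ and $h$ is a Lipschitz vector field, then $\E\,\zeta^\top h(\zeta)=\E\,{\rm div}\,h(\zeta)$~\cite{Stein}.
\item[(F3)] A $k\times d$ standard Gaussian matrix has norm above $\sqrt k+\sqrt d+t$ with probability at most $e^{-t^2/2}$~\cite{DS}.
\item[(F4)] For probability measures $\PP$ and $\PP_0$, one has $\E_{\PP}Z\le\KL(\PP\|\PP_0)+\log\E_{\PP_0}e^Z$~\cite[Chapter~4]{BLM}. In particular, $\PP(\mathcal A)\log(1/\PP_0(\mathcal A))\le\KL(\PP\|\PP_0)+\log2$ for every event $\mathcal A$.
\end{itemize}

Several ideas below come from earlier work. Our method uses the regularized model of~\cite{ROW} and accelerated proximal-point steps as in~\cite{CDHS18}. Like the method of~\cite{HMT}, it takes many proximal steps on one Taylor model. Its random walk, which freezes coordinates on reaching the boundary, is inspired by Lovett and Meka~\cite{LM}. The use of (F2) for a projection is the degrees-of-freedom computation of~\cite{MW}.

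Our lower bound links long quadratic chains in series, as in~\cite{CDHS21,Zhou,Zhang}, and discloses hidden directions on a fixed schedule, as in~\cite{Zhang}. Those constructions link the chains by nonquadratic terms of $f$. We link them through the kinks of the $\ell_1$ norm, whose position the algorithm knows. To hide the links we use the planted sparse vector model~\cite{SWW} and information arguments for matrix-vector queries in the spirit of~\cite{SER,DEM}.

\section{The face-reduction proximal Newton method}\label{sec:upper}

\subsection{Algorithm}

Let $0<\veg\le\ve_0$ and $0<\veh\le\min\{L_g,2\rho L_H\}$. Set
\begin{gather*}
\gamma=\frac{\veh}4,\qquad r=\min\Big\{\frac\gamma{L_H},\frac{\veg}{16\gamma}\Big\},\qquad
s=\min\Big\{\frac{\ve_0}{4L_g},\frac r2\Big\},\qquad b=\min\Big\{\frac{\ve_0^2}{64L_g},\frac{\gamma r^2}{24}\Big\},\\
D=4r(U_g+\lambda\sqrt n+4rL_g),\qquad J=\lceil\log_2(2L_g/\gamma)\rceil.
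\end{gather*}
At an iterate $x^k\in\mathcal L$, let $A=\nabla^2f(x^k)+\gamma I$ and
\[
\psi(x)=f(x^k)+\nabla f(x^k)^\top(x-x^k)+\tfrac12(x-x^k)^\top A(x-x^k)+\lambda\|x\|_1.
\]
Let $g^\psi(x)$ be the element of least norm in $\partial\psi(x)$. We have $\|A\|\le2L_g$. On $\B(x^k,2r)$ the model $\psi$ is $D/(4r)$-Lipschitz, so it varies by at most $D$. Since $2r\le\rho$ and $L_Hr\le\gamma$, Taylor's theorem gives, on this ball,
\begin{equation}\label{eq:model}
\varphi(x)\le\psi(x)-\tfrac\gamma6\|x-x^k\|^2,\qquad\|g(x)-g^\psi(x)\|\le4\gamma r,\qquad\nabla^2f(x)\succeq A-3\gamma I.
\end{equation}

For $x\in\B(x^k,2r)$ with support $S$, define its truncated face
\[
\cF(x)=\{y\in\B(x^k,2r)\mid y_{S^c}=0,\ x_iy_i\ge0\text{ for }i\in S\}.
\]
If $A_S\succeq-\mu I$, let $C_S=\mu(A_S+2\mu I)^{-1}$, padded with zeros, so that $0\preceq C_S\preceq I$. In that case let
\begin{equation}\label{eq:sub}
y(\xi)=\arg\min_{y\in\cF(x)}\ \psi(y)+\mu\|y-x\|^2-\xi^\top y.
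\end{equation}
On $\cF(x)$ this objective is a quadratic with Hessian $A_S+2\mu I\succeq\mu I$. Hence $y(\cdot)$ is monotone and $1/\mu$-Lipschitz.

Given a failure probability $\delta$, let $p$ be the least positive integer with
\begin{equation}\label{eq:p}
\vartheta:=162\,p\,n^2e^{-p/10}\le\frac1{3J}\min\Big\{\delta,\frac bD,\frac\gamma{2L_g}\Big\},
\end{equation}
and let $\eta=re^{-p}/(2\sqrt n)$. The routine $\textsc{Step}(\mu,\xi)$ acts on the current point $x$ as follows.
\begin{enumerate}
\item Compute $\tilde y\in\cF(x)$ with $\|\tilde y-y(\xi)\|\le\eta$.
\item If $\|\tilde y-x^k\|\ge r$, end Algorithm~\ref{alg:face} with output $(\tilde y,\texttt{FAR})$.
\item Otherwise set to zero the entries of $\tilde y$ of modulus at most $\eta$, and make the result the new $x$.
\end{enumerate}
The solvers in item 1 run for a prescribed number of steps, given in the proof of Lemma~\ref{lem:face}(a). If $A_S\succeq-\mu I$ fails, they still return some point of $\cF(x)$.

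Each stage of Algorithm~\ref{alg:face} halves the bound on the negative curvature by shrinking the support. It needs no eigenvalue oracle. Algorithm~\ref{alg:main} alternates it with steps that enlarge the support.

\begin{algorithm}[ht]
\caption{Face reduction.}\label{alg:face}
\begin{algorithmic}[1]
\Require $z\in\B(x^k,2r)$, $\delta\in(0,1)$.
\State $x\gets z$.
\For{$\mu=2^J\gamma,\,2^{J-1}\gamma,\dots,2\gamma$}\Comment{one stage}
\For{$t=1,\dots,32p$}
\State Let $\tau_t=De^{t/16-p}$ and $S=\supp(x)$. Draw $\zeta\sim N(0,I_n)$.
\State If $\|\zeta\|\le e^p$, call $\textsc{Step}(\mu,\sqrt{\mu\tau_t}\,C_S^p\zeta)$.
\EndFor
\EndFor
\State Call $\textsc{Step}(\gamma,0)$ and return $(x,\texttt{NEAR})$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Face-reduction proximal Newton method (FRPNM).}\label{alg:main}
\begin{algorithmic}[1]
\Require $x^0$, $\veg$, $\ve_0$, $\veh$, $\sigma\in(0,1)$.
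\State $l\gets0$.
\For{$k=0,1,2,\dots$}
\State Form $\psi$ at $x^k$ and set $z\gets x^k$.
\Loop
\State $l\gets l+1$. Run Algorithm~\ref{alg:face} from $z$ with $\delta=\sigma/(4l^2)$ to get $(y,\text{flag})$.
\State Let $h$ equal $g^\psi(y)$ off $\supp(y)$ and $0$ on $\supp(y)$.
\If{$\psi(y)>\psi(z)+2b$} keep $z$.\Comment{rejection}
\ElsIf{$\text{flag}=\texttt{FAR}$} set $x^{k+1}=y$ and go to the next $k$.
\ElsIf{$\|h\|\le\ve_0/2$} stop and output $y$.
\Else{} set $z\gets y-sh/\|h\|$.\Comment{release}
\EndIf
\EndLoop
\EndFor
\end{algorithmic}
\end{algorithm}

Item 3 of \textsc{Step} produces a point of $\B(x^k,3r/2)$, and $s\le r/2$. So all points of iteration $k$ lie in $\B(x^k,2r)$. Each iteration evaluates one gradient, and all its Hessian-vector products are taken at $x^k$.

\subsection{Global complexity results of FRPNM}

Within a stage we measure the remaining negative curvature by $\Psi(S)=\tr C_S^{2p+2}\in[0,n]$. If $A_S$ has an eigenvalue below $-\mu/2$, then $C_S$ has one above $2/3$, and therefore
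\begin{equation}\label{eq:detect}
\Psi(S)>(4/9)^{p+1}.
\end{equation}

\begin{lemma}\label{lem:trace}
If $A_S\succeq-\mu I$ and $S'\subseteq S$, then $\Psi(S')\le\tr(C_{S'}C_S^{2p+1})\le\Psi(S)$.
\end{lemma}
\begin{proof}
Work in $\R^S$ and write $C=C_S$. Since $C_{S'}C^{-1}C_{S'}=C_{S'}$, the matrix $P=C^{-1/2}C_{S'}C^{-1/2}$ is an orthogonal projector. The matrices $C_{S'}=C^{1/2}PC^{1/2}$ and $PCP$ have the same eigenvalues. Let $(u_i)$ be an orthonormal basis of the range of $P$ consisting of eigenvectors of $PCP$. By Jensen's inequality,
\[
\Psi(S')=\sum_i(u_i^\top Cu_i)^{2p+2}\le\sum_iu_i^\top C^{2p+2}u_i=\tr(PC^{2p+2})\le\Psi(S).
\]
Finally, $\tr(PC^{2p+2})=\tr(C_{S'}C^{2p+1})$.
\end{proof}

The next lemma says that, on average, a random step lowers either the model or $\Psi$.

\begin{lemma}\label{lem:step}
Let $x\in\B(x^k,2r)$ have support $S$, with $A_S\succeq-\mu I$. Let $\tau>0$, $\zeta\sim N(0,I_n)$, $\xi=\sqrt{\mu\tau}\,C_S^p\zeta$ and $y=y(\xi)$. Let $\chi$ be the indicator of $\|y-x^k\|<2r$. Then
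\[
\E\big[\psi(y)+2\tau\chi\Psi(\supp y)\big]\le\psi(x)+\tfrac{15}8\tau\Psi(S)+\tau n(4/7)^{2p}.
\]
\end{lemma}
\begin{proof}
Work in $\R^S$. Put $C=C_S$, $H=A_S+2\mu I$, $d=y-x$ and $v=H^{-1}\xi=\sqrt{\tau/\mu}\,C^{p+1}\zeta$. By optimality, the objective of~\eqref{eq:sub} at $x$ exceeds its minimum by at least $\frac12d^\top Hd$. Hence
\begin{equation}\label{eq:onestep}
\psi(y)-\psi(x)\le\xi^\top d-\tfrac12d^\top Hd-\mu\|d\|^2\le\tfrac12\xi^\top v+\mu\|v\|^2-2\mu v^\top d.
\end{equation}
We have $\E\,\xi^\top v=\tau\tr C^{2p+1}$ and $\mu\E\|v\|^2=\tau\Psi(S)$. Let $Y$ be the Jacobian of $y(\cdot)$, which exists almost everywhere. By (F2), $\E\,v^\top d=\tau\E\tr(YC^{2p+1})$. This trace is nonnegative because $y(\cdot)$ is monotone.

Fix $S'\subseteq S$, and consider the set of $\xi$ for which $\chi=1$ and $\supp y=S'$. On this set, stationarity in the coordinates of $S'$ gives $y(\xi)=C_{S'}\xi/\mu+\text{const}$. Lipschitz maps that agree on a measurable set have the same Jacobian almost everywhere on it. So $Y=C_{S'}/\mu$ almost everywhere on the set, and Lemma~\ref{lem:trace} yields
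\[
2\mu\E\,v^\top d\ge2\tau\E[\chi\Psi(\supp y)].
\]
Each eigenvalue $c$ of $C$ satisfies $\frac12c^{2p+1}\le\frac78c^{2p+2}+(4/7)^{2p}$, as one sees by treating $c\ge4/7$ and $c<4/7$ separately. Now take expectations in~\eqref{eq:onestep}.
\end{proof}

\begin{lemma}\label{lem:face}
Let $x^k\in\mathcal L$, and let $y$ be the point returned by Algorithm~\ref{alg:face}.
\begin{itemize}
\item[(a)] The algorithm uses $\cO(p^3\sqrt{L_g/\gamma})$ Hessian-vector products.
\item[(b)] $\E\psi(y)\le\psi(z)+b$.
\item[(c)] With probability at least $1-\delta$, either the flag is \textup{\texttt{FAR}}, or $S=\supp(y)$ satisfies $A_S\succeq-\gamma I$ and $\|g^\psi(y)_S\|\le9\gamma r$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Suppose $A_S\succeq-\mu I$. Then $A_S+2\mu I$ has condition number at most $\kappa=2+2L_g/\mu$. It suffices to compute $\xi$ with error $\mu\eta/2$ and then to solve~\eqref{eq:sub} with error $\eta/2$. By~\eqref{eq:p}, $nD/(\gamma r^2)\le e^p$. Also $\|\zeta\|\le e^p$, $\tau_t\le De^p$ and $\|C_S\|\le1$. So relative accuracy $e^{-\cO(p)}$ is enough in each of the $p$ linear solves that give $C_S^p\zeta$, and in~\eqref{eq:sub}. By (F1), each solve takes $\cO(p\sqrt\kappa)$ products, and this is the prescribed number of steps. Projection onto $\cF(x)$ reduces to a scalar equation for the multiplier of the ball and uses no product. A stage thus costs $\cO(p^3\sqrt\kappa)$. Summing over $\mu$ gives (a).

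(b), (c) Consider a stage that starts at $x_0$ with $A_{\supp x_0}\succeq-\mu I$. This inequality persists, since supports only shrink. Let $x_t$ be the point after step $t$, and let $W_t=\Psi(\supp x_t)$. From the moment \texttt{FAR} is returned, let $x_t$ be the returned point and let $W_t=0$.

Condition on the past before step $t$, and suppose that \texttt{FAR} has not yet been returned. Let $y_t$ be the exact solution of~\eqref{eq:sub}, and let $\chi$ be as in Lemma~\ref{lem:step}. If $\|\zeta\|\le e^p$, then $\|x_t-y_t\|\le2\sqrt n\,\eta=re^{-p}$, so $\psi(x_t)\le\psi(y_t)+De^{-p}$. If moreover \texttt{FAR} is not returned, then $\chi=1$ and $\supp x_t\subseteq\supp y_t$. So $W_t\le\chi\Psi(\supp y_t)$ whenever $\|\zeta\|\le e^p$, by Lemma~\ref{lem:trace}. The event $\|\zeta\|>e^p$ has probability at most $ne^{-2p}$, and on it $\psi(x_t)+2\tau_tW_t\le\psi(y_t)+3nDe^p$.

Since $\frac{15}8e^{1/16}\le2$ and $\frac{16}{49}e\le e^{-1/10}$, Lemma~\ref{lem:step} gives
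\[
\E[\psi(x_t)+2\tau_tW_t\mid\text{past}]\le\psi(x_{t-1})+2\tau_{t-1}W_{t-1}+5n^2De^{-p/10}.
\]
This is trivial after \texttt{FAR}. Summing over $t$ and using $2\tau_0W_0\le2nDe^{-p}$, we get
\begin{equation}\label{eq:stage}
\E[\psi(x_{32p})+2De^pW_{32p}]\le\psi(x_0)+D\vartheta.
\end{equation}
As $\psi$ varies by at most $D$ and $\vartheta\le1$, it follows that $\E W_{32p}\le e^{-p}$. Say that the stage \emph{fails} if it ends without \texttt{FAR} and with $A_{\supp x}\not\succeq-\frac\mu2I$. By~\eqref{eq:detect} and Markov's inequality, this has probability at most $(9/4)^{p+1}e^{-p}\le\vartheta$.

The first stage has $A\succeq-\mu I$. Hence the probability that some stage fails is at most $J\vartheta\le\delta$. If none fails and the last call of \textsc{Step} is reached, it starts from a point $x$ with $A_{\supp x}\succeq-\gamma I$. Its exact solution $y'$ has $\psi(y')\le\psi(x)$, so the call raises $\psi$ by at most $De^{-p}\le D\vartheta$. By~\eqref{eq:stage}, the process stopped at the end of the first failed stage raises $\psi$ by at most $(J+1)D\vartheta$ in expectation. The steps after a failure add at most $D$. Thus $\E\psi(y)\le\psi(z)+3JD\vartheta\le\psi(z)+b$, which is (b).

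If no stage fails and the flag is \texttt{NEAR}, the ball constraint is inactive at $y'$. So $g^\psi(y')=-2\gamma(y'-x)$ on $\supp y'$, and this vector has norm at most $8\gamma r$. The support $S$ of $y$ lies in $\supp y'$, with the same signs, and $\|A(y-y')\|\le2L_gre^{-p}\le\gamma r$. This proves (c).
\end{proof}

\begin{theorem}\label{th:iter}
Suppose that Assumption~\ref{ass} holds, $0<\veg\le\ve_0$ and $0<\veh\le\min\{L_g,2\rho L_H\}$. Then Algorithm~\ref{alg:main} stops almost surely, after at most
\[
768\,\Delta\max\{L_H^2\veh^{-3},\ \veh\veg^{-2}\}+1
\]
iterations. With probability at least $1-\sigma$, its output is an exact-support $(\veg,\ve_0,\veh)$-2o point and it calls Algorithm~\ref{alg:face} at most $\lceil2\Delta/b+4\rceil\lceil\log_2(2/\sigma)\rceil$ times.
\end{theorem}
\begin{proof}
Let $V=\psi(z)$ before a call of Algorithm~\ref{alg:face}, and let $V^+$ be the same quantity before the next call. At the start of iteration $k$ we have $V=\varphi(x^k)$, and always $V\ge\varphi_{\rm low}$ by~\eqref{eq:model}. There are three cases in which the algorithm continues.
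\begin{itemize}
\item After a rejection, $V^+=V<\psi(y)-2b$.
\item After a release, $V^+\le\psi(y)-s\|h\|+L_gs^2\le\psi(y)-s\ve_0/4\le\psi(y)-4b\le V$. Here we used $\ve_0\ge16\gamma r$.
\item After an accepted \texttt{FAR}, \eqref{eq:model} gives $V^+=\varphi(y)\le\psi(y)-\gamma r^2/6\le V-\gamma r^2/12$.
\end{itemize}
So $V$ never increases, all iterates lie in $\mathcal L$, and at most $12\Delta/(\gamma r^2)$ iterations are completed. This is the stated iteration bound.

In each case $V^+\le\psi(y)-2b$. At termination define $V^+=\psi(y)-2b\ge\varphi_{\rm low}-2b$. Lemma~\ref{lem:face}(b) gives $\E[V^+\mid\text{past}]\le V-b$. So, given any history, the expected number of further calls is at most $\Delta/b+2$. By Markov's inequality, each block of $\lceil2\Delta/b+4\rceil$ calls ends the run with conditional probability at least $1/2$. The bound on the number of calls therefore fails with probability at most $\sigma/2$.

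The event in Lemma~\ref{lem:face}(c) holds in all calls except with probability $\sum_l\sigma/(4l^2)\le\sigma/2$. Then~\eqref{eq:model} shows that the output $y$, with support $S$, satisfies
\[
\|g(y)_S\|\le13\gamma r\le\veg,\qquad\|g(y)_{S^c}\|\le\tfrac12\ve_0+4\gamma r\le\ve_0,\qquad(\nabla^2f(y))_S\succeq-4\gamma I=-\veh I.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:ops}
In the setting of Theorem~\ref{th:iter}, let $\Lambda=\log\big(nDL_g(\Delta+b)/(\sigma\gamma b^2)\big)$. With probability at least $1-\sigma$, FRPNM finds an exact-support $(\veg,\ve_0,\veh)$-2o point with
\[
\cO\bigg(\sqrt{\frac{L_g}{\veh}}\Big(1+\frac{\Delta L_g}{\ve_0^2}+\frac{\Delta L_H^2}{\veh^3}+\frac{\Delta\veh}{\veg^2}\Big)\Lambda^3\log\frac2\sigma\bigg)
\]
operations. For $(\veg,\ve_0,\veh)=(\ve,\ve^\nu,\ve^{1/2})$ with $\nu\in[3/4,1]$, it takes $\cO(\ve^{-3/2})$ iterations and $\tO(\ve^{-2\nu-1/4})$ operations.
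\end{corollary}
\begin{proof}
On the event of Theorem~\ref{th:iter}, every call has $p=\cO(\Lambda)$. Multiply the number of calls by the cost in Lemma~\ref{lem:face}(a).
\end{proof}

\section{A matching lower bound}\label{sec:lower}

A \emph{query} $(x,h)$ returns $f(x)$, $\nabla f(x)$ and $\nabla^2f(x)h$. An algorithm knows $\lambda$, $x^0$ and the problem constants. It proceeds in \emph{rounds} of at most $B$ simultaneous queries, so $B=1$ is the usual sequential model. Its queries and its output are arbitrary measurable functions of the earlier answers and a random seed.

The auxiliary symbols of Section~\ref{sec:upper} are no longer in use. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\subsection{The hard instances}

Fix integers $K,T\ge1$ and let $N=KT$. Let $\beta\in(0,1)$ be a small absolute constant, chosen in Lemma~\ref{lem:gap}, and let $\omega=\sqrt\beta/40$. Take integers $R$ and $d$ with
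\begin{equation}\label{eq:sizes}
R\ge C_1(N+B)^2,\qquad d\ge\max\{R^{32},\,2R^2/\lambda^2\},
\end{equation}
where $C_1$ is a large absolute constant, chosen last. Put $\delta=R^{-6}$, $m=d/\delta$ and $\theta=\sqrt{2/d}$. Note that $R\theta\le\lambda$.

Let $G$ be an $m\times d$ standard Gaussian matrix. Independently, let $\xi\in\R^m$ have independent entries, equal to $\pm\delta^{-1/2}$ with probability $\delta/2$ each and to $0$ otherwise. For a unit vector $u$, we say that
\begin{equation}\label{eq:planted}
X=G(I-uu^\top)+2^{-1/2}(\xi+Gu)u^\top
\end{equation}
is \emph{planted along $u$}.

Let $Q_1,\dots,Q_N$ be independent Haar orthogonal $d\times d$ matrices. Let $u_0$ be the first coordinate vector, $u_l=Q_lu_{l-1}$, and $v_j=u_{jK}$. Given these, let $X_0,\dots,X_T$ be independent, with $X_j$ planted along $v_j$. Set
\[
M_j=2m^{-1/2}X_j=\theta s_jv_j^\top+E_j,\qquad E_j=2m^{-1/2}G_j\big(I-(1-2^{-1/2})v_jv_j^\top\big),
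\]
where $s_j=\sqrt\delta\,\xi_j\in\{0,\pm1\}^m$. Let $I_j^\pm=\{i\mid(s_j)_i=\pm1\}$.

The variables are $y_{j,k}\in\R^d$ and $w_j,z_j^+,z_j^-\in\R^m$, for $1\le j\le T$ and $0\le k\le K$. Write
\[
a_j=y_{j,0}/\sqrt K,\qquad b_j=y_{j,K}/\sqrt K,\qquad b_0=2u_0,\qquad t_j^\pm=M_{j-1}(b_{j-1}\pm a_j),
\]
and let $\hat a_j=v_{j-1}^\top a_j$ and $\hat b_j=v_j^\top b_j$. Define the quadratics
\begin{align*}
\Gamma(y)&=\frac12\sum_{j=1}^T\sum_{k=1}^K\|y_{j,k}-Q_{(j-1)K+k}\,y_{j,k-1}\|^2+\frac\beta{100K^2}\|y\|^2,\\
q(y,w,z)&=\Gamma(y)+\sum_{j=1}^T\Big[\frac12\|w_j+M_jb_j-3\theta\one\|^2+\beta\sum_\pm\Big(\frac12\|z_j^\pm\|^2-(z_j^\pm)^\top(t_j^\pm-\theta\one)\Big)\Big].
\end{align*}
Let $\kappa(y)=R^2\kappa_0(\|y\|/R)$, where $\kappa_0(0)=\kappa_0'(0)=0$ and $\kappa_0''(t)=24\min\{(t-1)_+,1\}$. The function $\kappa$ is convex, vanishes for $\|y\|\le R$, and is at least $\|y\|^2$ for $\|y\|\ge2R$. Its Hessian has norm at most $24$ and is $C/R$-Lipschitz. In the variable $x=(y+3R\one,w,z)$, set
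\begin{equation}\label{eq:hard}
f(x)=q(y,w,z)+\kappa(y)-\lambda\one^\top x,\qquad\text{so that}\qquad\varphi=q+\kappa+2\lambda\|x_-\|_1.
\end{equation}
The dimension is $n=T((K+1)d+3m)$. The initial point $x^0$ has $y=0$, $w=3\theta\one$ and $z=0$, and $\varphi(x^0)=0$.

The construction works as follows. If $|\hat b_{j-1}|\ge2$, the first-order condition forces many entries of $z_j^+$ or $z_j^-$ into the support. This creates curvature of order $-K^{-2}$ along chain $j$. That curvature disappears only if many entries of $w_j$ leave the support, which forces $|\hat b_j|\ge2$. Each chain contributes $\cO(1)$ to the initial gap and takes $K$ rounds to traverse.

\subsection{Stationary points of the hard instances}

\begin{lemma}\label{lem:good}
With probability at least $19/20$, the following hold for all $j$.
\begin{itemize}
\item[(a)] $\theta^2|I_j^\pm|\in[1/2,2]$, $\|E_j\|\le6$ and $\|M_j\|\le8$.
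\item[(b)] For every $a$ with $\|a\|\le5R$ we can write $M_ja=\theta(v_j^\top a)s_j+e'+e''$, where $\|e'\|_\infty\le\theta/10$ and $\|e''\|\le\omega$.
\end{itemize}
\end{lemma}
\begin{proof}
The size $|I_j^\pm|$ is binomial with mean $d/2=\theta^{-2}$. So (a) follows from Chernoff's bound and (F3). If $\|a\|\le5R$, then $\|E_ja\|\le30R$, and at most $k=45000R^2d$ entries of $E_ja$ exceed $\theta/10$ in modulus. Let $e''$ consist of these entries. By (F3) and a union bound over row sets, every submatrix of $E_j$ with $k$ rows has norm at most
\[
C\sqrt{(k/m)\log(em/k)}\le CR^{-2}\sqrt{\log R}.
\]
Thus $\|e''\|\le CR^{-1}\sqrt{\log R}\le\omega$. The total failure probability is at most $CTe^{-cd}$.
\end{proof}

For the rest of this subsection we assume (a) and (b). The function $\varphi$ is separable and $\beta$-strongly convex in $(w,z)$. Its minimizers for fixed $y$ are $w_j=w^*(M_jb_j)$ and $z_j^\pm=z^*(t_j^\pm)$, where the scalar maps
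\[
w^*(t)=(3\theta-t)_+-(t-3\theta-2\lambda)_+,\qquad z^*(t)=(t-\theta)_+-(\theta-2\lambda/\beta-t)_+
\]
act componentwise. Both are $1$-Lipschitz, and $|z^*(t)|\le(|t|-\theta)_+$ because $\lambda\ge\theta$. The reduced function $F(y)=\min_{w,z}\varphi$ is
\begin{equation}\label{eq:F}
F(y)=\Gamma(y)+\kappa(y)+2\lambda\|(y+3R\one)_-\|_1+\sum_j\Pi(M_jb_j)-\frac\beta2\sum_{j,\pm}\|z^*(t_j^\pm)\|^2,
\end{equation}
where $\Pi(t)=\sum_i\max_{0\le\pi\le2\lambda}\{\pi(t_i-3\theta)-\pi^2/2\}$. It is the sum of a convex function and a $C^1$ function, and $\partial F$ has the corresponding meaning.

\begin{lemma}\label{lem:gap}
If $\beta$ is a small enough absolute constant, then for all $y$ and all $p\in\partial F(y)$,
\[
\min\{F(y),\,p^\top y\}\ge\frac\beta{100K^2}\|y\|^2-CT.
\]
\end{lemma}
\begin{proof}
The constants $C$ in this proof do not depend on $\beta$. Write $|t|_\theta^2=\sum_{i:|t_i|>\theta}t_i^2$. The first four terms of~\eqref{eq:F} are convex, nonnegative and zero at $y=0$. So each contributes at least its own value to $p^\top y$. The last term contributes $-\beta\sum_{j,\pm}z^*(t_j^\pm)^\top(t_j^\pm-t_j^\pm|_{y=0})$. Here $t_j^\pm|_{y=0}$ is zero for $j\ge2$ and has norm at most $16$ for $j=1$. Hence
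\begin{equation}\label{eq:Phi}
\min\{F(y),p^\top y\}\ge\Gamma(y)+\kappa(y)+\sum_j\Pi(M_jb_j)-2\beta\sum_{j,\pm}|t_j^\pm|_\theta^2-C.
\end{equation}

\noindent\textbf{Case 1: $\|y\|>2R$.} Then $\sum_{j,\pm}\|t_j^\pm\|^2\le C\|y\|^2\le C\kappa(y)$, and the claim follows for small $\beta$.

\noindent\textbf{Case 2: $\|y\|\le2R$.} Apply Lemma~\ref{lem:good}(b) to $t=t_j^\pm$. If $|t_i|>\theta$, then $|t_i-e_i'|\ge0.9|t_i|$. Therefore
\[
|t_j^\pm|_\theta^2\le C(\hat b_{j-1}^2+\hat a_j^2+1).
\]
Next apply it to $M_jb_j$. Let $I$ be $I_j^+$ or $I_j^-$ according to the sign of $\hat b_j$. Then $\sum_{i\in I}((M_jb_j)_i-3\theta)\ge\theta|I|(|\hat b_j|-4)$. In the definition of $\Pi$, choose $\pi=\theta(|\hat b_j|-4)_+\le2\lambda$ on $I$ and $\pi=0$ elsewhere. This gives
\[
\Pi(M_jb_j)\ge\tfrac14(|\hat b_j|-4)_+^2.
\]
Finally, the inner products of $y_{j,k}-Q_ly_{j,k-1}$ with $u_l$, for $l=(j-1)K+k$, sum over $k$ to $\sqrt K(\hat b_j-\hat a_j)$. By Cauchy--Schwarz, chain $j$ contributes at least $\frac12(\hat b_j-\hat a_j)^2$ to the double sum in $\Gamma$. The three estimates give
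\[
\sum_{j,\pm}|t_j^\pm|_\theta^2\le C\Big(T+\Gamma(y)-\frac\beta{100K^2}\|y\|^2+\sum_j\Pi(M_jb_j)\Big).
\]
Insert this into~\eqref{eq:Phi} and take $2\beta C\le1$.
\end{proof}

We now fix $\beta$. By Lemma~\ref{lem:gap} and strong convexity in $(w,z)$, the function $\varphi$ has bounded level sets. Each block of variables occurs in a bounded number of terms of $q$. So there is an absolute constant $C_0\ge1$ with
\begin{equation}\label{eq:class}
\|\nabla^2f\|\le C_0,\qquad\nabla^2f\text{ is }(C_0/R)\text{-Lipschitz},\qquad\varphi(x^0)-\varphi_{\rm low}\le C_0T.
\end{equation}

\begin{lemma}\label{lem:cascade}
There is an absolute constant $c_0>0$ with the following property. Suppose that $\bar x=(\bar y+3R\one,\bar w,\bar z)$ satisfies $\|\cG_t(\bar x)\|\le c_0$ for some $t\ge C_0$, and $(\nabla^2f(\bar x))_{\supp\bar x}\succeq-c_0K^{-2}I$. Then $\|\bar y\|<R$ and $|u_N^\top\bar y_{T,K}|\ge1$.
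\end{lemma}
\begin{proof}
Let $x=\bar x-\cG_t(\bar x)/t=(y+3R\one,w,z)$. Then $\|x-\bar x\|\le c_0$. The vector $\cG_t(\bar x)+\nabla f(x)-\nabla f(\bar x)$ lies in $\partial\varphi(x)$ and has norm at most $2c_0$. By strong convexity, $(w,z)$ is within $2c_0/\beta$ of the minimizer for this $y$. At that minimizer the partial subdifferential of $\varphi$ in $y$ equals $\partial F(y)$. So $\dist(0,\partial F(y))\le2c_0+2C_0c_0/\beta\le1$ for small $c_0$.

Lemma~\ref{lem:gap} now gives $\beta\|y\|^2/(100K^2)-CT\le\|y\|$. Hence $\|y\|\le CN^2$ and $\|\bar y\|<R$. Consequently $\nabla^2f(\bar x)=\nabla^2q$, and all the $y$-coordinates belong to $\supp\bar x$. For small $c_0$, also, $(\bar w,\bar z)$ is within $\omega$ of the minimizer for $y$.

We show by induction that $|\hat b_j|\ge2$ at $y$ for all $j$. This holds for $j=0$. Suppose that $|\hat b_{j-1}|\ge2>|\hat b_j|$. Choose a sign $\varsigma$ with $|\hat b_{j-1}+\varsigma\hat a_j|\ge2$. Let $I$ be $I_{j-1}^+$ or $I_{j-1}^-$ according to the sign of $\hat b_{j-1}+\varsigma\hat a_j$.

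Decompose $t_j^\varsigma$ by Lemma~\ref{lem:good}(b). The vector $z^*(t_j^\varsigma-e'')$ is at least $0.9\theta$ on $I$, and it is within $2\omega$ of $\bar z_j^\varsigma$. So $\bar z_j^\varsigma$ has at most $5\omega^2/\theta^2$ zeros in $I$, and
\[
Z:=I\cap\supp\bar z_j^\varsigma\quad\text{satisfies}\quad\theta^2|Z|\ge1/4.
\]
Decompose $M_jb_j$ in the same way. Since $|\hat b_j|<2$, every entry of $w^*(M_jb_j-e'')$ is at least $0.9\theta$. This vector is within $2\omega$ of $\bar w_j$. So
\[
W:=\{i\mid(\bar w_j)_i=0\}\quad\text{satisfies}\quad\theta^2|W|\le5\omega^2.
\]
Lemma~\ref{lem:good}(b), applied to $v_{j-1}$ and $v_j$, gives
\[
\|(M_{j-1}v_{j-1})_Z\|\ge0.45-\omega\ge0.4,\qquad\|(M_jv_j)_W\|^2\le(1.1\sqrt5+1)^2\omega^2\le\beta/100.
\]

Define a direction $h$ as follows. Its $y_{j,k}$ block is $\sqrt K\,u_{(j-1)K+k}$ for $0\le k\le K$. Its $w_j$ block equals $-M_jv_j$ off $W$. Its $z_j^\varsigma$ block equals $\varsigma M_{j-1}v_{j-1}$ on $Z$. All other entries are zero. Then $\supp h\subseteq\supp\bar x$ and $\|h\|^2\le K(K+1)+128\le130K^2$. The chain differences vanish along $h$, so
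\[
h^\top\nabla^2q\,h=\frac{\beta K(K+1)}{50K^2}+\|(M_jv_j)_W\|^2-\beta\|(M_{j-1}v_{j-1})_Z\|^2\le(0.04+0.01-0.16)\beta.
\]
This contradicts the curvature hypothesis if $c_0\le\beta/1300$. Hence $|\hat b_T|\ge2$, and $|u_N^\top\bar y_{T,K}|\ge2\sqrt K-c_0\ge1$.
\end{proof}

\subsection{Lower complexity bounds}

It remains to show that $u_N$ cannot be found in fewer than $N$ rounds. The difficulty is that each $M_j$ depends on $v_j$ and can be queried from the start. The next lemma bounds what such queries reveal. It is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:kl}
Let $u$ be a unit vector, $0<\alpha^2\le\delta\le1/2$ and $1\le k\le m$. Consider a randomized procedure, which may depend on $u$, that adaptively asks for finitely many products $Xv$ and at most $k$ products $X^\top w$. Suppose that the span $V$ of its vectors $v$ always satisfies $\|P_Vu\|\le\alpha$. Let $\PP_1$ and $\PP_0$ be the laws of its seed and transcript when $X$ is planted along $u$ and when $X$ is standard Gaussian, respectively. Then
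\[
\KL(\PP_1\|\PP_0)\le C(k/\delta^2+m\alpha^4/\delta).
\]
\end{lemma}

\begin{lemma}\label{lem:hide}
Let $\alpha=R^{-8}$. Run an algorithm for at most $N-1$ rounds on the random function~\eqref{eq:hard}. With probability at least $19/20$, its output satisfies $|u_N^\top\bar y_{T,K}|\le\alpha\|\bar y_{T,K}\|$.
\end{lemma}
\begin{proof}
\textbf{A stronger oracle.} Give $M_0$ to the algorithm. In each round, let it submit up to $5B$ vectors $a$ at each \emph{site} $l\in\{0,\dots,N\}$. It receives $Q_{l+1}a$ and $Q_l^\top a$ where these are defined, and also $M_ja$ if $l=jK$. In the same round it may then ask for $6B$ products with each $M_j^\top$.

A query $(x,h)$ can be answered by submitting the $y_{j,k}$ blocks of $x$ and $h$ at site $(j-1)K+k$. This takes at most four vectors per site and six products with each $M_j^\top$. We may therefore assume that the algorithm also submits $u_{t-1}$ at site $t-1$ in round $t$, so that it knows $u_t$ after round $t$. We let it submit $\bar y_{T,K}$ at site $N$ in round $N$.

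Let $V_l^t$ be the span of the vectors submitted at site $l$ up to round $t$. Let $\mathcal A$ be the event that $\|P_{V_l^t}u_l\|>\alpha$ for some $t\le l$. Stop the process as soon as $\mathcal A$ occurs, before that round is answered. Let $\PP$ be the joint law of the $Q_l$, the seed and the stopped transcript. It suffices to show $\PP(\mathcal A)\le1/20$.

\smallskip
\noindent\textbf{A reference law.} Define $\PP_0$ by changing only the answers that involve $M_j$ in rounds $t\le jK$. These are now drawn as if $X_j$ were standard Gaussian. Later answers that involve $M_j$ are drawn from a fixed version of their conditional law under $\PP$, given $v_j$ and the earlier products with $M_j$. The algorithm knows $v_j$ after round $jK$. So under $\PP_0$ it could generate all answers involving the $M_j$ from its own seed, and it in effect queries only the $Q_l$.

Let $D_l^t=V_l^t+Q_{l+1}^\top V_{l+1}^t$ for $l<N$, and $D_N^t=V_N^t$. These spaces have dimension at most $10BN$. Condition on the enlarged seed, the first $t-1$ rounds, and all $Q_i$ with $i\ne l$. This determines $u_{l-1}$, $D_l^t$, $D_{l-1}^{t-1}$ and the restriction of $Q_l$ to $D_{l-1}^{t-1}$. Between the orthogonal complements of $D_{l-1}^{t-1}$ and its image, $Q_l$ remains a uniformly random isometry. Thus
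\[
u_l=Q_lP_{D_{l-1}^{t-1}}u_{l-1}+u',
\]
where $u'$ is uniform on a sphere of radius at most $1$ in dimension at least $d/2$. By~\eqref{eq:sizes}, $\sqrt{20BN/d}\le\alpha/(2N)$. Concentration on the sphere gives
\[
\|P_{D_l^t}u_l\|\le\|P_{D_{l-1}^{t-1}}u_{l-1}\|+\alpha/N,
\]
except with probability $e^{-cd\alpha^2/N^2}$. Since $D_l^0=\{0\}$, these inequalities for all $t\le l$ exclude $\mathcal A$. As $N^2\le R$ and $d\ge R^{32}$, a union bound gives
\begin{equation}\label{eq:null}
\log(1/\PP_0(\mathcal A))\ge cdR^{-17}.
\end{equation}

\smallskip
\noindent\textbf{Comparison.} Condition on all the $Q_l$. Under $\PP$ the matrices $M_j$ are then independent, and the conditional law of $M_j$ given the transcript depends only on the products with $M_j$. By the chain rule, $\KL(\PP\|\PP_0)$ is a sum over $j=1,\dots,T$ of the expected conditional divergences of the answers involving $M_j$ in rounds $t\le jK$.

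The $j$th summand is the divergence in Lemma~\ref{lem:kl} for the following procedure. It knows the $Q_l$, simulates the algorithm and the other planted matrices, and halts after round $jK$ or when the process is stopped. The stopping rule ensures $\|P_Vv_j\|\le\alpha$. Taking $k=6BN$, we obtain
\[
\KL(\PP\|\PP_0)\le CT\delta^{-2}(BN+d\alpha^4)\le CR^{12.5}(R+dR^{-32})\le CdR^{-18}.
\]
By (F4) and~\eqref{eq:null}, $\PP(\mathcal A)\le C/R\le1/20$.
\end{proof}

\begin{theorem}\label{th:lower}
There is an absolute constant $c>0$ for which the following holds. Let $\lambda,L_g,L_H,\Delta,\ve_0,\veh>0$ satisfy $\ve_0^2\le c\Delta L_g$ and $\veh\le cL_g$, and let $B\ge1$ be an integer. There are a dimension $n$, bounded by a polynomial in
\[
B,\qquad\Delta L_g/\ve_0^2,\qquad L_g/\veh,\qquad L_g^2/(L_H\ve_0),\qquad\ve_0/\lambda,
\]
and a point $x^0\in\R^n$ with this property. For every randomized algorithm that uses at most
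\[
c\,\frac{\Delta L_g}{\ve_0^2}\sqrt{\frac{L_g}{\veh}}
\]
rounds of $B$ queries, there is a function $f$ such that
\begin{itemize}
\item[(i)] $\nabla f$ is $L_g$-Lipschitz and $\nabla^2f$ is $L_H$-Lipschitz on $\R^n$, the level sets of $\varphi$ are bounded, and $\varphi(x^0)-\varphi_{\rm low}\le\Delta$;
\item[(ii)] with probability at least $4/5$, the output is not a strong $(2\ve_0,\veh)$-2o point for any $t\ge L_g$. It is then not an exact-support $(\veg,\ve_0,\veh)$-2o point for any $\veg\le\ve_0$.
\end{itemize}
\end{theorem}
\begin{proof}
Put $\ell=2C_0\ve_0/(c_0L_g)$ and $H=L_g\ell^2/C_0$, so that $H/\ell=2\ve_0/c_0$. Choose
\[
T=\Big\lfloor\frac\Delta{C_0H}\Big\rfloor,\qquad K=\Big\lfloor\sqrt{\frac{c_0L_g}{C_0\veh}}\Big\rfloor.
\]
For small $c$, both are at least $2$ and the number of rounds is at most $N-1$. Let $\hat f$ be the function~\eqref{eq:hard} for the regularization parameter $\hat\lambda=\lambda\ell/H$. Take the least $R$ and $d$ that satisfy~\eqref{eq:sizes}, with $\hat\lambda$ in place of $\lambda$, and $R\ge L_g/(\ell L_H)$. Then $n$ is polynomially bounded as claimed.

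Set $f(x)=H\hat f(x/\ell)$ and multiply the initial point by $\ell$. Then $\varphi(x)=H\hat\varphi(x/\ell)$. On the event of Lemma~\ref{lem:good}, \eqref{eq:class} gives (i). On that event, if $\bar x$ is a strong $(2\ve_0,\veh)$-2o point with $t\ge L_g$, then $\bar x/\ell$ satisfies the hypotheses of Lemma~\ref{lem:cascade}. Since $\alpha R<1$, it violates the conclusion of Lemma~\ref{lem:hide}.

So the probability that the event of Lemma~\ref{lem:good} holds and the algorithm succeeds is at most $1/20$. Some instance in that event therefore has success probability at most $1/19$. The last assertion follows from Lemma~\ref{lem:compare}(a).
\end{proof}

\begin{corollary}\label{cor:tight}
Fix $\lambda,L_g,L_H,\Delta>0$, and consider the problems that satisfy Theorem~\ref{th:lower}(i). As $\ve\to0$, the number of operations that is necessary and sufficient for a randomized algorithm to succeed with probability $2/3$ is
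\begin{itemize}
\item[(i)] $\widetilde\Theta(\ve^{-2\nu-1/4})$ for an exact-support $(\ve,\ve^\nu,\ve^{1/2})$-2o point, for each $\nu\in[3/4,1]$;
\item[(ii)] $\widetilde\Theta(\ve^{-2-a/2})$ for a strong $(\ve,\ve^a)$-2o point with $t\ge L_g$, for each $a\in(0,2/3]$.
\end{itemize}
The upper bounds hold in every dimension, and the lower bounds hold in a dimension polynomial in $1/\ve$.
\end{corollary}
\begin{proof}
On $\mathcal L$, the sufficient decrease of a proximal gradient step gives $\|\cG_{L_g}\|^2\le2L_g\Delta$. Also $\|\nabla f-\cG_{L_g}\|\le\lambda\sqrt n$. So Assumption~\ref{ass} holds with $U_g=\lambda\sqrt n+\sqrt{2L_g\Delta}$, and $\Lambda=\cO(\log(n/\ve))$. The upper bounds follow from Corollary~\ref{cor:ops}, using Lemma~\ref{lem:compare}(a) with $\veg=\ve_0=\ve/2$ for (ii). The lower bounds follow from Theorem~\ref{th:lower}.
\end{proof}

\begin{remark}\label{rem:sep}
For $t\le L_g$ one has $\|\cG_{L_g}\|\le(L_g/t)\|\cG_t\|$~\cite[Theorem~10.9]{Beck}. So the condition $t\ge L_g$ can be replaced by any fixed positive lower bound on $t$, such as the bound $t\ge1$ in the algorithms of~\cite{Zhu}.

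The bound stated in~\cite{Zhu} for strong* $(\ve,\ve^{1/2})$-2o points is of order $\ve^{-9/4}$. However, the proof of~\cite[Theorem~3.2]{Zhu} shows that only $\cO(\ve^{-3/2})$ of the $\cO(\ve^{-2})$ iterations call the eigenvalue oracle, at a cost of $\tO(\ve^{-1/4})$ each. Hence $\tO(\ve^{-2})$ operations suffice there. By Corollary~\ref{cor:tight}, strong points are polynomially harder to find than strong* points.
\end{remark}

\section{Conclusions}\label{sec:con}

With $\cO(\ve^{-3/2})$ iterations and $\tO(\ve^{-7/4})$ operations, one can reach second-order stationarity for~\eqref{eq:P} on the exact support and without scaling, with tolerance $\ve^{3/4}$ on the zero coordinates. Tightening that tolerance to $\ve^\nu$ costs $\widetilde\Theta(\ve^{-2\nu-1/4})$ operations. Parallel queries and an arbitrarily small Hessian Lipschitz constant do not remove the lower bound.

The results have some limits. Unlike the line-search methods of~\cite{Zhu}, FRPNM needs the constants $U_g,L_g,L_H,\rho$. Its logarithmic factors are larger, and we have not tested it numerically. The lower bound concerns Euclidean residuals on the exact support, so it does not determine the complexity of weak points.

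\appendix
\section{Proof of Lemma~\ref{lem:kl}}\label{app}

Write $X=zu^\top+G'$, where $G'=X(I-uu^\top)$. Under both laws, $G'$ is standard Gaussian on $u^\perp$ and independent of $z$. Moreover $z=(\xi+\zeta)/\sqrt2$ with $\zeta\sim N(0,I)$ independent of $\xi$. Under $\PP_1$ the vector $\xi$ is the sparse vector in~\eqref{eq:planted}, and under $\PP_0$ it is standard Gaussian. Put $a=\sqrt2\,\alpha\le1$.

\smallskip
\noindent\textbf{Step 1: reduction to observations of $z$.}
Take linear combinations with earlier queries and drop redundant ones. We may then assume that the vectors $w_1,w_2,\dots$ are orthonormal. Since $u\notin V$, we may also assume that the other queries are $v_i=c_iu+v_i'$, with $v_1',v_2',\dots$ orthonormal in $u^\perp$. The squared cosine of the angle between $u$ and $\sum_ic_iv_i$ is $\sum_ic_i^2/(1+\sum_ic_i^2)$. It is at most $\alpha^2$, so $\sum_ic_i^2\le a^2$.

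Let $W$ be the span of the vectors $w$ used so far. Condition on $z$ and on the past. The unobserved part of $G'$ is still standard Gaussian, and the two kinds of answer have the following form.
\begin{itemize}
\item For a new $v_i$, the part $P_WXv_i$ is known from earlier answers. The rest is distributed as $(I-P_W)(c_iz+\zeta_i)$, with a fresh $\zeta_i\sim N(0,I)$.
\item For a new $w$, the answer $X^\top w$ has component $w^\top z$ along $u$, and component $w^\top Xv_i-c_iw^\top z$ along each earlier $v_i'$. Its other components are fresh standard Gaussians.
\end{itemize}
So the transcript can be simulated from the vectors $c_iz+\zeta_i$ and the numbers $w_i^\top z$.

Let $Y(t)=tz+\mathsf B(t)$ for $0\le t\le a^2$, where $\mathsf B$ is a standard Brownian motion in $\R^m$. The vector $c_iz+\zeta_i$ can be realized as the next increment of $Y$ over a time $c_i^2$, divided by $c_i$. If $c_i=0$ we use fresh noise. The path $Y$ is determined by $Y(a^2)$ and a Brownian bridge that is independent of $(z,Y(a^2))$.

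By data processing, it suffices to treat a procedure that sees $y=Y(a^2)/a=az+N(0,I)$ and then $k$ adaptive measurements $w_i^\top z$ with orthonormal $w_i$. We fix its seed. From now on $W$ is the span of all $k$ vectors, and expectations are under $\PP_1$.

\smallskip
\noindent\textbf{Step 2: the observation $y$.}
We have $y':=y/\sqrt{1+\alpha^2}=h\xi+N(0,I)$, where $h^2=\alpha^2/(1+\alpha^2)\le\delta$. Let $\mathsf p$ be the law of one coordinate of $y'$ under $\PP_1$, and let $\xi_1'$ be an independent copy of $\xi_1$. Among Gaussian laws, the one with the moments of $\mathsf p$ minimizes $\KL(\mathsf p\|\cdot)$. Hence
\[
\KL(\mathsf p\|N(0,1+h^2))\le\chi^2(\mathsf p\|N(0,1))=\E e^{h^2\xi_1\xi_1'}-1=\delta^2(\cosh(h^2/\delta)-1)\le\alpha^4.
\]
So $y$ contributes at most $m\alpha^4$ to the divergence.

Let $\bar\xi=\E[\xi\mid y]$, and let $\hat\xi=hy'/(1+h^2)$ be the best linear estimator of $\xi$. The density of $\mathsf p$ with respect to $N(0,1)$ is $t\mapsto\E e^{h\xi_1t-h^2\xi_1^2/2}$. By Jensen's inequality it is at least $e^{-h^2/2}$. Bayes' formula then gives
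\[
\E\bar\xi_1^2\le e^{h^2/2}\,\E\big[\xi_1\xi_1'e^{h^2\xi_1\xi_1'}\big]=e^{h^2/2}\delta\sinh(h^2/\delta)\le h^2+Ch^4/\delta.
\]
Now $\hat\xi_1$ is the orthogonal projection of $\bar\xi_1$ onto the multiples of $y_1'$, and $\E\hat\xi_1^2=h^2/(1+h^2)$. Therefore
\begin{equation}\label{eq:lin}
\E\|\bar\xi-\hat\xi\|^2\le Cm\alpha^4/\delta.
\end{equation}

\smallskip
\noindent\textbf{Step 3: the measurements.}
Let $o_i=w_i^\top(z-ay/(1+a^2))$. Under $\PP_0$ and given $y$, the $o_i$ are independent with law $N(0,1/(1+a^2))$. Under $\PP_1$ and given $(y,\xi)$, we have $z\sim N(s^2(\sqrt2\,\xi+ay),s^2I)$, where $s^2=1/(2+a^2)$. Note that $s^2(\sqrt2\,\hat\xi+ay)=ay/(1+a^2)$. So, given $y$, $\xi$ and the earlier measurements,
\begin{equation}\label{eq:channel}
o_i\sim N\big(\sqrt2\,s^2\,w_i^\top(\xi-\hat\xi),\ s^2\big).
\end{equation}
Put $\Xi=\E\|P_W(\xi-\hat\xi)\|^2<\infty$. By convexity of the divergence and the chain rule, the measurements contribute at most $C(k+\Xi)$. It remains to bound $\Xi$.

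Let $\mathcal I$ be the mutual information of $\xi$ and $(o_1,\dots,o_k)$ given $y$. It is at most the expected divergence of the channel~\eqref{eq:channel} from any fixed law of $(o_1,\dots,o_k)$. Choosing $N(0,(s^2+2s^4\Xi/k)I_k)$ gives
\[
\mathcal I\le\tfrac k2\log(1+\Xi/k)\le\tfrac12\sqrt{k\Xi}.
\]
Given $y$, the coordinates of $\xi-\bar\xi$ are independent and centered, and each lies in an interval of length $2\delta^{-1/2}$. By Hoeffding's lemma, $\E[e^{t^\top(\xi-\bar\xi)}\mid y]\le e^{\|t\|^2/(2\delta)}$ for all $t\in\R^m$. For a fixed projector $P$ of rank $k$, averaging over $t\sim N(0,\delta P/2)$ gives
\[
\E\big[e^{\delta\|P(\xi-\bar\xi)\|^2/4}\mid y\big]\le2^{k/2}.
\]
The space $W$ is a function of $y$ and the measurements. Apply (F4), given $y$, to the joint law of $\xi$ and the measurements and to the product of its marginals. This yields
\[
\tfrac\delta4\,\E\|P_W(\xi-\bar\xi)\|^2\le\mathcal I+\tfrac k2\log2.
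\]
With~\eqref{eq:lin} we obtain $\Xi\le\frac4\delta(\sqrt{k\Xi}+k)+Cm\alpha^4/\delta$. Hence $\Xi\le C(k/\delta^2+m\alpha^4/\delta)$, and the lemma follows.\qed

\begin{thebibliography}{99}\small
\bibitem{Beck} A.~Beck. \emph{First-Order Methods in Optimization}. SIAM, 2017.
\bibitem{BGM} E.~G. Birgin, G.~N. Grapiglia and D.~S. Marcondes. Active-set Newton-MR methods for nonconvex optimization problems with bound constraints. arXiv:2508.20967, 2025.
\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{CDHS18} Y.~Carmon, J.~C. Duchi, O.~Hinder and A.~Sidford. Accelerated methods for nonconvex optimization. \emph{SIAM J. Optim.} 28, 2018.
\bibitem{CDHS21} Y.~Carmon, J.~C. Duchi, O.~Hinder and A.~Sidford. Lower bounds for finding stationary points II: first-order methods. \emph{Math. Program.} 185, 2021.
\bibitem{DS} K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
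\bibitem{DD} D.~Davis and D.~Drusvyatskiy. Proximal methods avoid active strict saddles of weakly convex functions. arXiv:1912.07146, 2019.
\bibitem{DEM} M.~Derezi\'nski, E.~N. Epperly and R.~A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
\bibitem{HMT} H.~Hamaguchi, N.~Marumo and A.~Takeda. The $\Omega(\ve^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness. arXiv:2612.32206, 2026.
\bibitem{HB} Z.~Huang and S.~Becker. Perturbed proximal descent to escape saddle points for non-convex and non-smooth objective functions. arXiv:1901.08958, 2019.
\bibitem{LM} S.~Lovett and R.~Meka. Constructive discrepancy minimization by walking on the edges. \emph{SIAM J. Comput.} 44, 2015.
\bibitem{SNAP} S.~Lu, M.~Razaviyayn, B.~Yang, K.~Huang and M.~Hong. SNAP: finding approximate second-order stationary solutions efficiently for non-convex linearly constrained problems. arXiv:1907.04450, 2019.
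\bibitem{MW} M.~Meyer and M.~Woodroofe. On the degrees of freedom in shape-restricted regression. \emph{Ann. Statist.} 28, 2000.
\bibitem{OW} M.~O'Neill and S.~J. Wright. A log-barrier Newton-CG method for bound constrained optimization with complexity guarantees. arXiv:1904.03563, 2019.
\bibitem{ROW} C.~W. Royer, M.~O'Neill and S.~J. Wright. A Newton-CG algorithm with complexity guarantees for smooth unconstrained optimization. \emph{Math. Program.} 180, 2020.
\bibitem{SER} M.~Simchowitz, A.~El Alaoui and B.~Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In \emph{STOC}, 2018.
\bibitem{SWW} D.~A. Spielman, H.~Wang and J.~Wright. Exact recovery of sparsely-used dictionaries. In \emph{COLT}, 2012.
\bibitem{Stein} C.~M. Stein. Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.} 9, 1981.
\bibitem{XW} Y.~Xie and S.~J. Wright. Complexity of a projected Newton-CG method for optimization with bounds. arXiv:2103.15989, 2021.
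\bibitem{Zhang} H.~Zhang, W.~Wu, C.~Zhang, Y.~Li, C.~Zheng, C.~Fang, H.~Li and Z.~Lin. Matching lower bounds for randomized first-order methods in Hessian-Lipschitz nonconvex optimization. arXiv:2610.00245, 2026.
\bibitem{Zhou} D.~Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438, 2026.
\bibitem{Zhu} H.~Zhu. On the complexity of proximal gradient and proximal gradient-Newton-CG methods with negative curvature for $\ell_1$-regularized optimization. arXiv:2504.15752, 2025.
\end{thebibliography}

\end{document}
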